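# The Cost of Linearizing Multiple Inheritance in Ground Disjunctive Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The language DLP$^<$ of Buccafurri, Faber and Leone places logic rules in a partially ordered set of objects. This paper determines the cost of replacing the partial order by a chain, that is, multiple inheritance by single inheritance. Programs are ground, and a rule can override another one only if its own body is true, as in the DLP$^<$ rewriting algorithm.

We first consider translations that remain correct when input facts are added. Without new atoms, the worst-case cost for programs of length $n$ on a fixed hierarchy is $\Theta(n^\lambda)$ head literals, where $\lambda$ is an integer determined by the hierarchy. It equals $\nu$ or $\nu+1$, where $\nu$ is the largest number of mutually incomparable two-element chains, and it equals 1 exactly for interval orders.

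For programs with $w$ defeasible head literals, $\lceil\log_2(w+1)\rceil$ new atoms suffice to remove inheritance at polynomial cost. This is optimal up to an additive constant, even if the target may use single inheritance.

Finally, for disjunctive programs, multiple inheritance is exponentially more succinct than single inheritance even if only the answer sets have to be preserved.

## 1 Introduction

Inheritance gives logic programs a direct way of stating defaults and exceptions. In DLP$^<$ (Buccafurri et al. 2002), a conflict between two rules is settled in favor of the one in the more specific object. Buccafurri et al. show that this leaves the complexity of brave and cautious reasoning unchanged. They also give a polynomial translation into plain disjunctive programs, which introduces new atoms for rules and for literals in each object.

The language admits arbitrary partial orders. Chains are an important special case: they arise from single inheritance, and they represent sequences of updates. To see what a partial order adds, let two departments each deny access to a resource, and let each have a waiver for its own denial:

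```
sec           { ¬grant ← flagged. }
sec_w : sec   {  grant ← cleared. }
fin           { ¬grant ← debtor.  }
fin_w : fin   {  grant ← settled. }
```

In every chain extending this hierarchy, one waiver lies below both denials and can cancel the wrong one. A correct chain needs rules that combine the two policies. This paper asks how many rules are needed, and how many new atoms make the combination unnecessary.

We obtain the following results for ground programs, with overriding understood as in Definition 1 below.

- **The exact exponent of every hierarchy** (Theorem 1). Translating programs of length $n$ on a fixed hierarchy $\mathcal H$ into a chain, without new atoms and for all input facts, costs $\Theta(n^{\lambda(\mathcal H)})$ head literals in the worst case. For $k$ departments as above, the exponent is $k$.
- **The number of new atoms** (Theorem 2). For programs with $w$ defeasible head literals, the new atoms of the DLP$^<$ translation can be reduced to $\lceil\log_2(w+1)\rceil$. On an explicit family, the optimal cost with $a$ new atoms is $n^{\Theta(w/2^a)}$ for $2\le 2^a\le w/6$. Here too the translation must work for all input facts, and the lower bound covers chains as well as plain programs.
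- **An exponential hierarchy by width** (Theorem 3). For every fixed $c\ge3$ and large prime $p$, there is a disjunctive program of width $p^c$ and length polynomial in $p$ such that every program of width at most $p^{c-3}$ with the same answer sets has size $2^{\Omega(p^{1/c})}$. No input facts are involved.

The lower bounds use no complexity assumptions. The target programs may contain disjunction, both negations, strict rules and arbitrary recursion.

Section 2 recalls the language, and Section 3 describes answer sets by decision lists. Sections 4, 5 and 6 prove the three theorems. Earlier work is discussed in Section 7, and Section 8 concludes.

## 2 Syntax and Semantics

A *literal* is an atom or its strong negation, and $\neg.L$ is the complement of $L$. A *rule* $r$ has a disjunctive head $Head(r)$, a positive body $Body^+(r)$, and a set $Body^-(r)$ of literals under negation as failure (NAF). It is *defeasible*, written with a final ".", or *strict*, written with "!". A *constraint* is a strict rule with empty head.

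A *hierarchy* is a finite nonempty partially ordered set of *objects*, where $o<o'$ means that $o$ is more specific. Its *width* is the largest size of an antichain. A *program* assigns a finite set of ground rules to each object. It is *plain* if there is only one object.

An *interpretation* $M$ is a consistent set of literals. A rule *fires* in $M$ if $Body^+(r)\subseteq M$ and $Body^-(r)\cap M=\emptyset$. It is *violated* if it fires and $Head(r)\cap M=\emptyset$.

**Definition 1.** A defeasible rule $r$ that fires in $M$ is *overridden* in $M$ if, for each $L\in Head(r)$, we have $\neg.L\in M$ and some rule of a more specific object fires in $M$ and has $\neg.L$ in its head.

$M$ is a *model* of $P$ if every violated rule is overridden. The *reduct* $G_M(P)$ consists of the rules that are not overridden and have $Body^-(r)\cap M=\emptyset$, with their NAF parts removed. A model $M$ is an *answer set* if no proper subset of $M$ satisfies $G_M(P)$. ∎

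One point needs care. Definition 1 of arXiv:cs/0105036, as printed, tests the body of the overridden rule but not that of the overriding rule. This disagrees with the rewriting algorithm in Figure 2 of that paper.

**Example 1.** Let $o_2<o_1$, where $o_1$ contains the defeasible facts $q$ and $\neg q$, and $o_2$ contains $\neg q\leftarrow b$. Under the printed wording, $\{\neg q\}$ is an answer set, although the rule in $o_2$ does not fire. The rewritten program has no answer set, and there is none under our Definition 1. ∎

The algorithm blocks a rule only when a complementary literal is derived in a lower object. We therefore require the overriding rule to fire, which is the causal rejection principle of Eiter et al. (2002). Our results are not claimed for the printed wording.

An overridden rule has no head literal in $M$. Hence, if $M$ is a model, a set $X\subseteq M$ fails to satisfy the reduct if and only if some rule $r$ fires in $M$ and has

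$$Body^+(r)\subseteq X,\qquad Head(r)\cap X=\emptyset,\qquad Head(r)\cap M\ne\emptyset. \tag{1}$$

The *length* $\|P\|$ is the number of literal occurrences in $P$, and the *size* $|P|$ is the number of occurrences in heads. In both, an empty head counts as one. For a disjunction-free program, $|P|$ is the number of rules. Lower bounds on size are also lower bounds on length.

An *input atom* of $P$ is an atom of $P$ that occurs in no head, with either sign. An *instance* is a set $D$ of input atoms. The program $P+D$ has the facts $D$ in an additional object below all others. This is how Buccafurri et al. attach problem instances to planning domains.

**Definition 2.** $Q$ is a *translation of $P$ with $a$ new atoms* if it has at most $a$ atoms not in $P$ and, for every instance $D$ of $P$, deleting the literals over these atoms from the answer sets of $Q+D$ gives exactly the answer sets of $P+D$. A *linearization* is a translation without new atoms whose hierarchy is a chain. ∎

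## 3 Answer Sets and Decision Lists

A *test* is a conjunction of conditions $L\in M$ and $L\notin M$. A *decision list* (Rivest 1987) is a sequence of entries, each consisting of a test and a verdict, *accept* or *reject*. The last test is empty. The first test that holds is the *deciding test*, and its verdict is the verdict of the list.

**Lemma 1.** *Let $Q$ have width at most $v$. There are lists $C$, $C_{K,i}$ (for literals $K$ and $1\le i\le v$) and $F_U$ (for nonempty sets $U$ of literals), each with at most $|Q|+1$ entries, such that for every set $D$ of atoms and every interpretation $M\supseteq D$:*

*(a) If $M$ is a model of $Q+D$, then $C$ and all $C_{K,i}$ with $K\notin D$ accept $M$. If $C$ and all $C_{K,i}$ with $K\in M\setminus D$ accept $M$, then $M$ is a model of $Q+D$.*

*(b) If $M$ is a model of $Q+D$ and $U\subseteq M\setminus D$, then $F_U$ accepts $M$ if and only if $M\setminus U$ does not satisfy $G_M(Q+D)$.*

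*Moreover, only the last entry of $F_U$ rejects.*

*Proof.* The list $C$ has a rejecting entry "$r$ is violated" for each strict rule $r$. It has a rejecting entry "$r$ is violated and $\neg.L\notin M$" for each defeasible $r$ and $L\in Head(r)$. Its last entry accepts.

By Dilworth's theorem (1950), a hierarchy of width at most $v$ is a union of $v$ chains. To build $C_{K,i}$, traverse the $i$th chain upwards, and at each object $o$ append:

1. an accepting entry "$r$ fires" for each rule $r$ with $K\in Head(r)$ that lies strictly below $o$ in the whole hierarchy and has no such entry yet;
2. a rejecting entry "$r$ is violated" for each defeasible rule $r$ of $o$ with $\neg.K\in Head(r)$.

The last entry accepts. This list rejects exactly when some violated defeasible rule on the chain has $\neg.K$ in its head, and no lower rule of $Q$ with $K$ in its head fires. For $K\in D$, the fact $K$ is always a lower firing rule of $Q+D$. This gives (a).

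The list $F_U$ has an accepting entry for each rule $r$ with $Body^+(r)\cap U=\emptyset$ and $Head(r)\cap U\neq\emptyset$. Its test says that $r$ fires and that no literal of $Head(r)\setminus U$ is in $M$. The last entry rejects. Now (b) follows from (1). ∎

We will evaluate these lists on random instances. Let $V$ be a finite set and $m\ge2$. Give each $z\in V$ its own $m$ *pairs* of atoms $x_{z,i},x'_{z,i}$, and write $L\leftarrow[z]$ for the $m$ rules $L\leftarrow x_{z,i},x'_{z,i}$.

*Select* one atom from every pair, and *mark* one pair of every $z$, all uniformly and independently. For $S\subseteq V$, let $D_S$ consist of the selected atoms and of both atoms of the marked pair of each $z\in S$. Thus a rule $L\leftarrow[z]$ fires on $D_S$ exactly when $z\in S$.

When a list is evaluated on $D_S\cup E$, for a fixed set $E$ of literals over other atoms, all conditions that do not concern the atoms $x_{z,i},x'_{z,i}$ are constant. We remove the true conditions and the entries with a false one, and regard the result as a list on $D_S$.

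**Lemma 2.** *Fix $S\subseteq V$ and a list with at most $s$ entries. Let $T_S$ be its deciding test on $D_S$.*

*(a) $T_S$ mentions at least $t$ marked pairs with probability at most $s(2/m)^t$.*

*(b) For $z\notin S$, $T_S$ mentions the marked pair of $z$ with probability at most $3\log_2(s)/m$.*

*Proof.* Consider a fixed test $T$ that mentions $t_z$ pairs of $z$. Let $\chi_z$ indicate that its conditions on these pairs hold, and let $\mu_z$ indicate that the marked pair is among them. A condition on an unmarked pair holds with probability $1/2$. Hence, for $\theta\ge1$,

$$\mathbb E[\chi_z\theta^{\mu_z}]\le 2^{-t_z}\left(1-\frac{t_z}m+\frac{2\theta t_z}m\right),$$

and these variables are independent for different $z$.

For $\theta=m/2$, the bound is at most $2^{-t_z}(1+t_z)\le1$. By Markov's inequality, the probability that $T$ holds and mentions at least $t$ marked pairs is at most $(2/m)^t$. Summing over the entries gives (a).

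For $\theta=1$, the bound is at most $(3/4)^{t_z}$. So $T$ holds with probability at most $(3/4)^{W(T)}$, where $W(T)=\sum_z t_z$. It follows that $\mathbb E[(4/3)^{W(T_S)}]\le s$, and Jensen's inequality gives $\mathbb E[W(T_S)]\le3\log_2s$. If $z\notin S$, the mark of $z$ is independent of $D_S$, which yields (b). ∎

## 4 From Multiple to Single Inheritance

### 4.1 The Exponent of a Hierarchy

For a hierarchy $\mathcal H$, let $V_{\mathcal H}$ contain two symbols $g_o,b_o$ for each object $o$. Intuitively, $g_o$ says that $o$ supports a given conclusion, and $b_o$ says that $o$ contradicts it. Call $S\subseteq V_{\mathcal H}$ *resolved* if for each $b_o\in S$ there is $g_{o'}\in S$ with $o'<o$.

**Definition 3.** A *positive list* is a decision list whose tests have the form $J\subseteq S$. Its *rank* is the largest $|J|$. The *exponent* $\lambda(\mathcal H)$ is the least rank of a positive list accepting exactly the resolved sets.

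We write $\nu(\mathcal H)$ for the largest $k$ for which there are objects $l_1,\dots,l_k,u_1,\dots,u_k$ such that $l_i<u_j$ if and only if $i=j$. ∎

By transitivity, $\nu$ is the largest number of mutually incomparable two-element chains. The finite orders with $\nu\le1$ are the interval orders (Fishburn 1970).

**Proposition 1.** *$\nu\le\lambda\le\nu+1$. Moreover, $\lambda=1$ if and only if $\nu\le1$.*

*Proof.* Take objects $l_i,u_i$ witnessing $\nu$, and let $S$ consist of all $g_{l_i}$ and $b_{u_i}$. Then $S$ is resolved, and no $S\setminus\{g_{l_i}\}$ is. If the deciding test of a positive list on $S$ omitted $g_{l_i}$, it would also decide $S\setminus\{g_{l_i}\}$. Thus $\lambda\ge\nu$.

For a set $G$ of objects, let $up(G)$ be the set of objects strictly above some member of $G$, and let $g_G=\{g_o:o\in G\}$. Arrange the sets with $|G|\le\nu$ by nonincreasing $|up(G)|$. For each $G$ in turn, append the rejecting tests $g_G\cup\{b_o\}$ for $o\notin up(G)$, and then the accepting test $g_G$. Stop after $G=\emptyset$.

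Given $S$, let $G^*=\{o:g_o\in S\}$. Take a minimal $G\subseteq G^*$ with $up(G)=up(G^*)$. Each member of $G$ lies below an object that is above no other member, so $|G|\le\nu$. Consequently, the first listed subset of $G^*$ has the same set $up(G^*)$, and its entries decide $S$ correctly. Thus $\lambda\le\nu+1$.

If $\nu\le1$, the sets $up(\{o\})$ are nested. Traverse the objects $o$ from the largest such set to the smallest. For each, reject on $\{b_{o'}\}$ for every $o'\notin up(\{o\})$, and then accept on $\{g_o\}$. Finally, reject on each $\{b_{o'}\}$ and accept otherwise. This list is correct and has rank 1. Rank 0 is impossible, since $\emptyset$ is resolved and $\{b_o\}$ is not. ∎

**Example 2.** Both values occur. For $k$ disjoint chains $l_i<u_i$, first reject on each $\{b_{l_i}\}$. Then use the list of rank $\nu+1$ above, restricted to $G\subseteq\{l_1,\dots,l_k\}$ and the symbols $b_{u_i}$. No test has more than $k$ elements, so $\lambda=\nu=k$.

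Now let $l_i,l_{i+1}<u_i$, with indices modulo 4. Here $\nu=2$. The set

$$S_i=\{g_{l_i},g_{l_{i+1}}\}\cup\{b_{u_j}:j\ne i+2\}$$

is resolved, while $S_i'=S_i\cup\{b_{u_{i+2}}\}$ is not. In a list of rank 2, take the first test $J$ contained in some $S'_j$. As $|J|\le2$, it is also contained in some $S_i$. It therefore decides both $S_i$ and $S'_i$, and the list is incorrect. Hence $\lambda=3$. ∎

### 4.2 The Cost of Linearization

**Theorem 1.** *Let $\mathcal H$ be a hierarchy and $\lambda=\lambda(\mathcal H)$.*

*(a) Every program $P$ of length $n$ on $\mathcal H$ has a linearization of size at most $5n^\lambda$. It is disjunction-free if $P$ is.*

*(b) There is $c_{\mathcal H}>0$ such that, for all large $n$, some program on $\mathcal H$ of length at most $n$, without disjunction and NAF, has only linearizations of size at least $c_{\mathcal H}n^\lambda$.*

*Proof.* (a) We attach *items* to each literal $K$.

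- Each rule $r$ of an object $o$ with $K\in Head(r)$ gives an item of type $g_o$. Its condition is the body of $r$.
- Each defeasible rule $r$ of $o$ with $\neg.K\in Head(r)$ gives an item of type $b_o$. Its condition is the body of $r$ together with $\mathtt{not}\ L$ for all $L\in Head(r)$.

Let $S_K(M)$ be the set of types of those items of $K$ whose conditions hold in $M$. By Definition 1, $M\supseteq D$ is a model of $P+D$ exactly when:

- (i) every violated rule of $P$ is defeasible, and the complements of its head literals are in $M$;
- (ii) $S_K(M)$ is resolved for every $K\in M$.

Fix a positive list of rank $\lambda$ for the resolved sets, with distinct tests. Its last entry accepts, because $\emptyset$ is resolved. The top object of $Q$ contains all rules of $P$. Below it there is one object per entry, with earlier entries more specific.

Consider an entry with test $J$ and a literal $K$ that has at least one item. For each choice of one item of $K$ of every type in $J$, let $B$ be the conjunction of the chosen conditions. The object of the entry receives

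$$K\leftarrow K,B\,!\quad\text{if the entry accepts,}\qquad\quad \neg.K\leftarrow K,B.\quad\text{if it rejects.}$$

Only the added rules for literals $K\in M$ can fire. For each such $K$ with an item, the last entry supplies the firing rule $K\leftarrow K$. So all violated rules of the top object are overridden exactly when (i) holds.

A firing rule of a rejecting entry is violated. It is overridden exactly when the test of an earlier accepting entry holds on $S_K(M)$. All these rules are therefore overridden exactly when (ii) holds.

Thus $P+D$ and $Q+D$ have the same models. No added rule can fire and satisfy (1): an accepting rule has its head in its positive body, and a firing rejecting rule has its head outside $M$. Hence the answer sets coincide.

Let $K$ have $n_K\ge1$ items. Its added rules correspond to distinct sets of at most $\lambda$ items, so there are at most $2n_K^\lambda$ of them. Since $n_K\le n$ and $\sum_K n_K\le2n$, we get $|Q|\le n+4n^\lambda$.

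(b) Let $V=V_{\mathcal H}$. In the program $P_m$, each object $o$ contains the defeasible rules

$$e\leftarrow[g_o].\qquad\qquad\neg e\leftarrow[b_o].$$

One maximal object also contains the strict fact $e$, which overrides nothing. Then $\|P_m\|=3m|V|+1$, and $D_S\cup\{e\}$ is an answer set of $P_m+D_S$ exactly when $S$ is resolved.

Let $Q$ be a linearization of size $s$, and apply Lemma 1. Let $C^+$ be $C$ without its last entry, followed by $C_{e,1}$, and let $F=F_{\{e\}}$. Then $S$ is resolved exactly when both $C^+$ and $F$ accept $D_S$.

Suppose that $2s+1\le2^{-|V|-\lambda-2}m^\lambda$. Call an outcome of the random experiment *good* if, for both lists and every $S$, the deciding test on $D_S$ mentions fewer than $\lambda$ marked pairs, all belonging to members of $S$. By Lemma 2, the probability that the outcome is not good is at most

$$2^{|V|+1}\left(2^{-|V|-2}+\frac{3|V|\lambda\log_2m}{m}\right)=\frac12+o(1).$$

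For large $m$, fix a good outcome. The instances $D_S$ differ only in the unselected atoms $y_z$ of the marked pairs. A deciding test $T$ on $D_S$ mentions $y_z$ only for $z\in S$, and then positively. Therefore, for all $S'\subseteq V$,

$$T\text{ holds on }D_{S'}\iff J_T\subseteq S',$$

where $J_T\subseteq S$ and $|J_T|<\lambda$.

The deciding test of $F$ on $D_\emptyset$ accepts and has $J_T=\emptyset$. Since only the last entry of $F$ rejects, $F$ accepts every $D_S$. So $C^+$ alone recognizes the resolved sets. Delete its entries that decide no $D_S$, and replace each remaining test $T$ by $J_T$. The result is a correct positive list of rank less than $\lambda$, a contradiction.

Taking $m=\lfloor(n-1)/(3|V|)\rfloor$ completes the proof. ∎

## 5 Translations with New Atoms

Let $w(P)$ be the number of literal occurrences in the heads of defeasible rules of $P$. The next theorem shows that, up to constant factors, each new atom halves the exponent of the cost.

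**Theorem 2.** *(a) Let $\|P\|=n$, $w(P)=w$ and $a\ge1$. Then $P$ has a plain translation $Q$ with $a$ new atoms and*

$$|Q|\le n^2+a+a2^a\,n^{\lceil w/(2^a-1)\rceil}.$$

*(b) There is a constant $m_0$ with the following property. For all $w\ge1$ and $m\ge\max(m_0,w^4)$, there is a program $P$ without disjunction and NAF, with $w(P)=w$ and $\|P\|=3wm+w+1$, such that every translation $Q$ on a chain with $a\le\log_2w$ new atoms satisfies*

$$|Q|+1\ge(m/2)^{\lceil w/(3\cdot2^a)\rceil-1}.$$

*Proof.* (a) Let the plain program $P^0$ contain the strict rules of $P$ and, for each defeasible $r$ and each $L\in Head(r)$, a copy of $r$ with $\mathtt{not}\ \neg.L$ added to its body. Then $|P^0|\le n^2$.

The models of $P^0+D$ are the interpretations $M\supseteq D$ that satisfy condition (i) above. Criterion (1) is the same for $P^0+D$ and $P+D$, because the copy of $r$ for a literal $L\in M$ fires exactly when $r$ does. Hence the answer sets of $P+D$ are those answer sets of $P^0+D$ that meet $w$ *obligations*, one for each defeasible $r$ and $L\in Head(r)$:

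> $r$ is not violated, or a lower rule with $\neg.L$ in its head fires.

Each obligation is a disjunction of at most $n$ rule bodies: one for each literal of $r$, and one for each such lower rule.

Let $Z$ be a set of $a$ new atoms. Distribute the obligations among the $2^a-1$ proper subsets $Y$ of $Z$, as evenly as possible. Add to $P^0$ the constraints $\leftarrow\mathtt{not}\ z$ for $z\in Z$. For each $Y$, and each conjunction $B$ of one disjunct from every obligation of $Y$, add

$$\bigvee(Z\setminus Y)\leftarrow Y,B.$$

This defines $Q$, and the size bound follows.

The models of $Q+D$ are the sets $M\cup Z$, where $M$ is a model of $P^0+D$. If some $X\subsetneq M$ satisfies $G_M(P^0+D)$, then $X\cup Z$ shows that $M\cup Z$ is not an answer set. Otherwise, only the subsets $M\cup Y$ with $Y\subsetneq Z$ need to be examined.

The set $M\cup Y$ satisfies the rules of every $Y'\ne Y$, since their body is false or their head is true. It violates a rule of $Y$ in the reduct exactly when all obligations of $Y$ hold in $M$. So $M\cup Z$ is an answer set exactly when all obligations hold.

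(b) Take $V=\{1,\dots,w\}$ and $w$ incomparable chains $l_j<u_j$ below a top object. The top contains the strict fact $e$, the object $u_j$ contains the defeasible fact $\neg e$, and $l_j$ contains the strict rules $e\leftarrow[j]$. Then $D_S\cup\{e\}$ is an answer set of $P+D_S$ exactly when $S=V$.

Put $k=3\cdot2^a$ and $t=\lceil w/k\rceil$, and suppose that $|Q|+1<(m/2)^{t-1}$. There are at most $3^a$ consistent sets $A$ of literals over the new atoms. For each $A$, Lemma 1 gives at most

$$1+(a+1)+(2^{a+1}-1)\le k$$

lists, which all accept $D$ exactly when $D\cup\{e\}\cup A$ is an answer set of $Q+D$.

We want an outcome in which all these lists, for all $A$, have two properties:

1. the deciding test on $D_V$ mentions fewer than $t$ marked pairs;
2. for every $j$, the deciding test on $D_{V\setminus\{j\}}$ does not mention the marked pair of $j$.

We have $3^a\le w^{1.6}$, $kt\le4w$ and $w\le m^{1/4}$. By Lemma 2, the failure probability is at most

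$$3^ak\left(\frac2m+\frac{3wt\log_2m}m\right)=O(m^{-0.1}\log m).$$

This is below 1 if $m_0$ is large enough. Fix an outcome with both properties.

For some $A$, the set $D_V\cup\{e\}\cup A$ is an answer set of $Q+D_V$. The deciding tests of its lists on $D_V$ together mention at most $k(t-1)<w$ marked pairs. Choose $j$ whose marked pair is not mentioned.

The instances $D_V$ and $D_{V\setminus\{j\}}$ differ only in that pair. In each list for $A$, the two deciding tests therefore hold on both instances, so they belong to the same entry. Hence $D_{V\setminus\{j\}}\cup\{e\}\cup A$ is an answer set of $Q+D_{V\setminus\{j\}}$, a contradiction. ∎

For $w\geq 1$ and $a=\lceil\log_2(w+1)\rceil$, part (a) gives size $O(n^2\log n)$. In part (b) we may assume $n\le(m/2)^2$, so $|Q|+1\ge n^{w/(12\cdot2^a)}$ whenever $2^a\le w/6$.

On this family, the optimal size is thus $n^{\Theta(w/2^a)}$ for $2\le2^a\le w/6$, both for plain targets and for chains. Polynomial size requires $\log_2w-O(1)$ new atoms.

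## 6 Programs with the Same Answer Sets

The preceding lower bounds use the fact that almost all true atoms are given as input. Without input facts, the target has to derive these atoms, and it may use their derivations to perform extra checks. In terms of Lemma 1, it has exponentially many lists $F_U$ at its disposal.

We prevent this by giving the source program additional, large answer sets. Any program that preserves them is forced to make these checks succeed on almost all small candidates.

**Theorem 3.** *Fix an integer $c\ge3$. For every sufficiently large prime $p$, there is a NAF-free disjunctive program $P$ of width $p^c$ and length $O(p^{c+11})$ such that every program $Q$ of width at most $p^{c-3}$ with the same answer sets has $|Q|\ge2^{p^{1/c}/7}$.*

For $c=3$, every single-inheritance program with the same answer sets has size $2^{\Omega(n^{1/42})}$, where $n=\|P\|$.

### 6.1 The Program

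Let $\Pi=\mathbb F_p^2$ be the set of *points*. A *curve* is the graph of a polynomial of degree less than $c$. There are $p^c$ curves, each with $p$ points, and any $c$ distinct points lie on at most one curve.

The *cells* are the $3p^2$ elements of $I=\{0,1,2\}\times\Pi$. A vector $\sigma\in\{0,1\}^I$ has three parts $\sigma^0,\sigma^1,\sigma^2\in\{0,1\}^\Pi$. Put

$$\Delta(\sigma)=\{i\in\Pi:\sigma^1_i\ne\sigma^2_i\}.$$

An *edge* is a set of two points, and $R=\binom{p^2}2$ is the number of edges. A *label* $(E,\beta)$ consists of an edge $E=\{i,j\}$ and a bit. It is *correct* for $\sigma$ if $\beta=\sigma^0_i\oplus\sigma^0_j$.

The atoms are $e$, $full(u,\gamma)$ and $cell(u,\gamma,E,\beta)$, where $u$ is a cell, $\gamma$ a bit and $(E,\beta)$ a label. In a body, $\langle u,\gamma\rangle$ stands for any atom $cell(u,\gamma,\cdot,\cdot)$, with one rule for every choice.

The top object contains the following strict rules, for all cells $u$, edges $E=\{i,j\}$ and bits with $\beta\ne\alpha\oplus\alpha'$:

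$$e\,!\qquad\qquad\bigvee_{\gamma',E',\beta'}cell(u,\gamma',E',\beta')\,! \tag{2}$$

$$full(u,\gamma)\leftarrow cell(u,\gamma,E,\beta),\ \langle(0,i),\alpha\rangle,\ \langle(0,j),\alpha'\rangle\,! \tag{3}$$

$$cell(u,\gamma,E,\beta)\leftarrow full(u,\gamma),\ \langle(0,i),\alpha\rangle,\ \langle(0,j),\alpha'\rangle\,! \tag{4}$$

Below the top there are incomparable chains $allow_\Gamma<deny_\Gamma$, one for each curve $\Gamma$, and an empty bottom object. The object $deny_\Gamma$ contains the defeasible fact $\neg e$. The object $allow_\Gamma$ contains

$$e\leftarrow\langle(1,i),\gamma\rangle,\langle(2,i),1-\gamma\rangle\,!\qquad\qquad e\leftarrow full(u,\gamma)\,!$$

for all $i\in\Gamma$, cells $u$ and bits $\gamma$. The width is $p^c$, and the length is $O(p^{14}+p^{c+9})$.

Let $\pi$ assign to each cell an edge or the symbol $*$. The interpretation $M(\sigma,\pi)$ consists of $e$ and the following atoms for each cell $u$:

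- if $\pi(u)=E$, the single atom $cell(u,\sigma_u,E,\beta)$ whose label is correct;
- if $\pi(u)=*$, the atom $full(u,\sigma_u)$ and all atoms $cell(u,\sigma_u,E,\beta)$ whose labels are incorrect.

**Lemma 3.** *$M(\sigma,\pi)$ is an answer set of $P$ if and only if $\pi$ takes the value $*$ or $\Delta(\sigma)$ meets every curve.*

*Proof.* If a rule (3) or (4) fires, then $\alpha=\sigma^0_i$ and $\alpha'=\sigma^0_j$, so its label is incorrect. Its first body atom forces $\pi(u)=*$ and $\gamma=\sigma_u$, so its head is true. The only violated rules are thus the facts $\neg e$. They are all overridden exactly under the stated condition.

A subset satisfying (2) contains $e$ and a $cell$ atom for every $u$. If $\pi(u)=*$, rule (3) then forces $full(u,\sigma_u)$, and (4) forces the remaining atoms of $u$. Hence no proper subset satisfies the reduct. ∎

### 6.2 The Lower Bound

*Proof of Theorem 3.* Suppose that $s=|Q|<2^{p^{1/c}/7}$. All asymptotics are for fixed $c$ and $p\to\infty$. A *random* $\pi$ assigns independent uniform edges to the cells and never takes the value $*$.

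Call $M=M(\sigma,\pi)$ *reducible* if $G_M(Q)$ is satisfied by a subset of $M$ that omits some atom other than $e$.

**Claim 1.** *Fix $\sigma^1$ and $\sigma^2$. For uniform $\sigma^0$ and random $\pi$, the interpretation $M(\sigma,\pi)$ is reducible with probability $o(1)$.*

*Proof.* Put $\ell=\lceil\sqrt p\rceil$. A graph whose spanning forest has $f$ edges has at most $\binom{f+1}2\le f^2$ edges. So any $\ell^2$ edges contain a forest with $\ell$ edges. The parities $\sigma^0_i\oplus\sigma^0_j$ along a forest are independent and uniform. Hence labels on $\ell^2$ different edges are all correct with probability at most $2^{-\ell}$.

Except with probability $6p^2s2^{-\ell}=o(1)$, the vector $\sigma^0$ therefore has the following property:

> (†) For every rule $r$ of $Q$, cell $u$ and bit $\gamma$: if all atoms $cell(u,\gamma,\cdot,\cdot)$ in $Body^-(r)$ have correct labels, then they involve fewer than $\ell^2$ edges.

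Fix such a $\sigma^0$. A subset $X$ witnessing reducibility omits the atoms of a nonempty set $U$ of cells. Fix $U$, the values of $\pi$ outside $U$, and whether $e\in X$. This fixes $X$. Call an assignment of edges to $U$ *bad* if $X$ satisfies $G_M(Q)$ for the resulting $M$.

We show by induction on $h$ that an assignment of edges to all but $h$ cells of $U$ has at most $h!\,\ell^{2h}$ bad extensions. This is clear for $h=0$.

For $h>0$, give the unassigned cells the value $*$. By Lemma 3, the resulting $M^*$ is an answer set of $P$, and hence of $Q$. Since $X\subsetneq M^*$, we can fix a rule $r$ of $Q$ that fires in $M^*$ and satisfies (1) for $X$ and $M^*$.

Let $M$ come from a bad extension. The head of $r$ contains an atom of $M^*$, and $M$ contains no strongly negated literal. So $r$ is not overridden in $M$. As $X$ satisfies $G_M(Q)$, the set $Body^-(r)$ must meet $M$.

But $Body^-(r)$ is disjoint from $M^*$. It therefore contains the atom of $M$ for one of the $h$ unassigned cells $u$, and all its atoms $cell(u,\sigma_u,\cdot,\cdot)$ have correct labels. By (†), there are at most $h\ell^2$ possibilities for $u$ and $\pi(u)$. The induction hypothesis applies to each, which gives the bound.

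Summing over $U$ and the two choices for $e$, the probability of reducibility for this $\sigma^0$ is at most

$$2\sum_{h\ge1}\binom{3p^2}h\frac{h!\,\ell^{2h}}{R^h}\le2\sum_{h\ge1}\left(\frac{3p^2\ell^2}R\right)^h=O(1/p).\qquad∎$$

Next, fix $\sigma^0$ and a map $\pi$ without $*$. Choose independently a uniform $\sigma^1$, a uniform curve $\Gamma$, and a set $Y$ that contains each point independently with probability $\rho=p^{-1/2}$. For $Z\subseteq\Pi$, write $M_Z$ for $M(\sigma,\pi)$, where $\sigma^2$ is determined by $\Delta(\sigma)=Z$.

Only $5p^2+1$ atoms can occur in these interpretations. Apply Lemma 1 with $D=\emptyset$, and consider $C$, $F_{\{e\}}$ and the lists $C_{K,i}$ for these atoms $K$. There are at most $6p^{c-1}$ such lists. By Lemma 3, all of them accept $M_Z$ whenever $Z$ meets every curve.

**Claim 2.** *With probability at least $7/9-o(1)$, all these lists accept $M_{Y\setminus\Gamma}$.*

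*Proof.* After constant conditions are removed, every test is a conjunction of conditions $\sigma^1_i=\gamma$ and $\sigma^2_i=\gamma$. We say that it *mentions* these points $i$. Put $d=\lfloor p^{1/c}/3\rfloor$, so that $s\le2^{d/2}$ for large $p$. We use four events.

1. *$Y$ has at least $c$ points on every curve.* This fails with probability at most $p^c\binom p{c-1}(1-\rho)^{p-c+1}=o(1)$.

2. *Every deciding test on $M_Z$ mentions at most $d$ points, for $Z=Y\setminus\Gamma$ and for all $Z\subseteq Y$ with $|Y\setminus Z|<c$.* For fixed $Z$, a test mentioning more points holds with probability at most $2^{-d}$ over $\sigma^1$. So this fails with probability at most $p^{O(c)}(s+1)2^{-d}=o(1)$.

3. *If some list rejects $M_{Y\setminus\Gamma}$, then the deciding test $T$ of the first such list, in a fixed order, mentions no point of $Y\cap\Gamma$.* The test $T$ is determined by $\sigma^1$, $\Gamma$ and $Y\setminus\Gamma$. Given these, each point of $\Gamma$ is in $Y$ with probability $\rho$. So the probability that event 2 holds and this event fails is at most $d\rho=o(1)$.

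4. *No trace lies on $\Gamma$.* A *trace* of a list is a sequence $i_1,\dots,i_c$ of distinct points such that, for each $t$, its deciding test on $M_{Y\setminus\{i_1,\dots,i_{t-1}\}}$ mentions at most $d$ points, including $i_t$. Each list has at most $d^c$ traces. They do not depend on $\Gamma$, and each lies on at most one curve. So this fails with probability at most $6p^{c-1}d^c/p^c\le6/3^c\le2/9$.

Assume that all four events hold and that some list rejects $M_{Y\setminus\Gamma}$. Take the list and the test $T$ of event 3. Let $Y\setminus\Gamma\subseteq Z\subseteq Y$ with $|Y\setminus Z|<c$.

By event 1, the list accepts $M_Z$. By event 3, the rejecting test $T$ holds on $M_Z$. The deciding test on $M_Z$ therefore precedes $T$, and so it fails on $M_{Y\setminus\Gamma}$. It must then mention a point of $Z\cap\Gamma$.

Start with $Z=Y$, and remove such a point $c$ times in succession. By event 2, the removed points form a trace. It lies on $\Gamma$, contrary to event 4. ∎

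Finally, choose $\sigma^0,\pi,\sigma^1,Y,\Gamma$ independently as above, and let $M=M_{Y\setminus\Gamma}$. The bounds in both claims are uniform in the fixed data. With probability at least $7/9-o(1)$, therefore, $M$ is not reducible and all the lists accept it.

For such an outcome, Lemma 1 shows that $M$ is a model of $Q$ and that $M\setminus\{e\}$ does not satisfy $G_M(Q)$. No other proper subset does, since $M$ is not reducible. So $M$ is an answer set of $Q$.

However, $Y\setminus\Gamma$ misses $\Gamma$. By Lemma 3, $M$ is not an answer set of $P$. This contradiction proves the theorem. ∎

## 7 Related Work

### 7.1 Inheritance and Updates

The closest work is that of Buccafurri et al. (2002) and Eiter et al. (2002). The latter identify update sequences under causal rejection with inheritance programs on chains. Both papers give polynomial translations whose number of new atoms can be linear in the number of rules, or larger. Theorem 2 reduces this number to a logarithm and shows that no further reduction is possible beyond an additive constant. Unlike those translations, ours introduces disjunction even when the source has none.

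Leite et al. (2001) extend dynamic logic programs from sequences to acyclic graphs. Slota and Leite (2013) condense update sequences into single programs over the same alphabet, using nested expressions or default negation in heads. We know of no published size bounds for replacing a partial order by a sequence in these settings.

Our linearization exploits the known fact that tautological rules can cause rejection (Alferes et al. 2005). The guards in $P^0$ follow the usual encoding of exceptions (Kowalski and Sadri 1990).

### 7.2 Succinctness of Logic Programs

Lifschitz and Razborov (2006) and Shen and Zhao (2014) compare logic programs with propositional formulas when new atoms are forbidden. The comparisons here are between classes of programs whose reasoning problems have the same complexity.

Theorem 2(a) and rules (3) and (4) use the saturation technique of Eiter and Gottlob (1995). Hecher and Kiesel (2024) also use disjunction to obtain an exponential saving, in their case in structural parameters of a program.

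### 7.3 Combinatorial Methods

Several ingredients of the lower bounds are standard. Random choices are commonly used to eliminate long conjunctions. The counts in Claims 1 and 2 are forms of the branching argument for minimal hitting sets. The curves are the design of Nisan and Wigderson (1994). The search for a wrongly accepted input follows the top-down approach to depth-three circuits of Håstad et al. (1995).

## 8 Conclusion

Inheritance leaves the complexity of reasoning unchanged, but the shape of the hierarchy has a precise effect on the size of ground programs under Definition 1. For translations that respect input facts, the number of mutually incomparable two-element chains determines the exponent of linearization to within one. Logarithmically many new atoms are sufficient, and in the worst case necessary, to make the cost polynomial. For disjunctive sources, an exponential gap remains when only the answer sets are preserved.

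We leave open whether Theorem 3 has a superpolynomial analogue for disjunction-free sources.
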